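# Shot Noise Makes Quantum Natural Gradient Descent a Universal Statistical Learner on Loss-Preserving Circuit Extensions

Claude

*Autonomous unpublished manuscript*

## Abstract

The trainability of a parameterized quantum circuit is usually judged from its loss landscape. We show that for quantum natural gradient descent (QNGD) with finite-shot gradients, the landscape does not determine trainability. Take any circuit of independently parameterized Pauli rotations, and any efficient statistical query algorithm that outputs parameters for it. We add polynomially many qubits and parameters, changing the loss only by an affine map arbitrarily close to the identity. On the extended circuit, from every initial point, QNGD brings the original angles close to the algorithm's output with high probability, using polynomially many samples. The result requires an inverse-polynomial learning rate and a shot budget that are known when the extension is built, and an estimate of the full metric with inverse-polynomial error and damping. A converse shows that the tasks QNGD can solve on such extensions are exactly those learnable from statistical queries. The extensions are engineered, and we make no claim about standard ansätze.

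## I. Introduction

Variational quantum algorithms train a parameterized quantum circuit (PQC) in a classical loop. Their best-known obstacles, barren plateaus [1, 2] and poor local minima [3], are properties of the loss landscape. Quantum natural gradient descent (QNGD) [4] uses a second source of information, since it multiplies the gradient by the inverse of a metric measured on the circuit.

Sohail, Heidari and Pradhan [5] adapted QNGD to quantum data. They introduced the ensemble-based quantum Fisher information metric (E-QFIM), gave an unbiased single-shot estimator for it, and combined it with single-shot gradients in the algorithm 2-QNSCD. In their experiments, this algorithm leaves flat regions and apparent traps in which stochastic gradient descent remains. Their convergence theorem assumes a gradient-domination inequality, so it does not explain this behavior. On the other side, Aghaei Saem et al. [6] expect that an estimated metric, applied to uninformative gradient estimates, gives no useful direction.

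This raises a basic question. *For a given loss landscape, how much can the metric make QNGD learn?*

In this work, we answer the question up to polynomial factors, for accurately estimated metrics. We hold the landscape fixed and vary the metric by adding gates and parameters on which the loss does not depend. QNGD can then reproduce any efficient algorithm that accesses the data through expectation values, and it can do no more. No assumption on the landscape is needed.

The mechanism is shot noise. The added parameters have zero gradient, but their gradient estimates fluctuate. The inverse metric transfers these fluctuations to the other parameters, and we design it so that the fluctuations stop at the desired point. The design uses the covariance form of the E-QFIM and the sequential measurement identity of [5]. Related work is discussed in Supplementary Note 1.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, and $\langle A\rangle$ for the expectation of $A$ in the input state, ancillas included. For observables,
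$$\operatorname{Cov}(A,B)=\operatorname{Re}\langle AB\rangle-\langle A\rangle\langle B\rangle .$$
The symbols $C,C_1,c_0,c_1$ denote positive absolute constants.

## II. Results

**Overview of the results.**

- **Universality (Theorem 1).** Every PQC has a loss-preserving extension on which finite-shot QNGD, with a small learning rate and an accurate metric, reproduces a given statistical query algorithm.
- **Characterization (Theorem 2).** A task is efficiently trainable in this way if and only if it is efficiently learnable from statistical queries.
- **Consequences (Corollaries 1–3).** The destination can be any point of the landscape. One extension can serve many learners at once. The advantage over optimizers that only sample the loss can be exponential.

**PQC architecture.** A PQC consists of fixed one- and two-qubit gates with efficiently computable entries, and single-qubit Pauli rotations $e^{-i\theta_k\sigma_k/2}$ for $k=1,\dots,c$. Each parameter occurs once. The circuit acts on one copy of a data state $\rho$ and on ancillas in $|0\rangle$. Its size is its number of gates plus its number of qubits.

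Let $W_k$ be the part of the circuit preceding rotation $k$. The generators and the E-QFIM [5, Theorem 1] are
$$G_k=W_k^\dagger\sigma_kW_k,\qquad F_{kl}=\tfrac14\operatorname{Cov}(G_k,G_l).$$
For pure $\rho$, this is the Fubini–Study metric used in [4].

**Quantum learning model.** Measuring a designated output qubit gives a loss bit $\ell\in\{0,1\}$. The loss is $\mathcal L_\rho(\theta)=\Pr[\ell=1]$, and it satisfies $|\partial_k\mathcal L_\rho|\le1/2$. For labeled data, the label is a classical register of $\rho$, and the last gates compare it with the prediction. The gates of an extension may also read this register.

**Definition 1.** An *$\varepsilon$-extension* of a PQC $U$ is a PQC $U'$ on the same data, with parameters $(\theta,\vartheta)$, whose loss is
$$\mathcal L'_\rho(\theta,\vartheta)=(1-\delta')\,\mathcal L_\rho(\theta)+\delta'/2\qquad\text{for all }\rho,\theta,\vartheta, \tag{1}$$
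for some constant $\delta'\in[0,\varepsilon]$.

An extension therefore has the same plateaus, saddle points and local minima as $U$, with added directions along which the loss is exactly constant.

**The optimizer.** Consider a PQC with $n$ parameters. A *gradient shot* for coordinate $k$ draws a fair sign $\pm$, runs the circuit with that coordinate shifted by $\pm\pi/2$, and returns $\pm\ell$. This is the output distribution of the gradient circuit in [5]. We allow two unbiased estimators:

- The *dense* estimator takes one shot for each coordinate. Put $\chi=1$.
- The *pairwise* estimator of [5] takes one shot for each coordinate of a uniformly random pair and multiplies the results by $\chi=n/2$.

Let $g$ be the average of $M\ge1$ independent copies of either estimator. Each iteration obtains a symmetric estimate $\hat F$ of the metric, draws $g$ from fresh samples, and updates
$$(\theta,\vartheta)\leftarrow(\theta,\vartheta)-\eta\,\hat F^{-1}g. \tag{2}$$
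A pseudo-inverse is used if $\hat F$ is singular.

The estimates are *$\zeta$-accurate* if at each iteration, conditionally on the past, $\|\hat F-F\|\le\zeta$ with probability at least $1-\zeta$. One example is $F+\lambda I$ with $0\le\lambda\le\zeta$. Another is the average of $\operatorname{poly}(n,1/\zeta)$ copies of the four-sample estimator $\bar{\mathbf Z}$ of [5]. That estimator is unbiased [5, Theorem 2] and has entries $O(n^2)$ for a fixed regularization constant, so Hoeffding's inequality applies. With this choice and a single pairwise gradient, (2) is 2-QNSCD with independent metric estimates averaged before inversion.

**Statistical queries.** We use the model of [7, 8]. A query is a circuit over a fixed finite universal gate set, acting on one copy of $\rho$ and ancillas, with a $\pm1$ output. A *statistical query (SQ) algorithm of size $s$* is a classical randomized algorithm that makes adaptive queries, always stops within $s$ steps, and outputs a parameter vector. An oracle is *valid* if each answer is within $1/s$ of the mean output of the query.

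**Universality.** Distances between angles are taken modulo $2\pi$.

**Theorem 1.** *Let $U$ be a PQC of size at most $s$, let $\mathcal A$ be an SQ algorithm of size $s$, and let $0<\varepsilon<1$. There is $\eta_0=1/\operatorname{poly}(s,1/\varepsilon)$ with the following property.*

*Fix $0<\eta\le\eta_0$, either gradient estimator, and $M$. A randomized procedure with no access to the data constructs an $\varepsilon$-extension $U'$ and numbers $T,\zeta$. Its running time, the size of $U'$, $T$ and $1/\zeta$ are all $\operatorname{poly}(s,1/\varepsilon,1/\eta,M)$.*

*Let $\rho$ be any state. Suppose that against every valid oracle for $\rho$, the output of $\mathcal A$ lies in a set $\Theta$ with probability at least $1-\gamma_0$. Run (2) on $U'$ with $\zeta$-accurate metric estimates, from any initial point. Then for each $t\ge T$,*
$$\Pr\big[\operatorname{dist}_\infty(\theta_t,\Theta)\le\varepsilon\big]\ge1-\gamma_0-\varepsilon .$$
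*The probability is over the construction and the run.*

The trained angles are parameters of the original circuit, so the extension can be discarded after training.

**Characterization.** A *task* is a family of PQCs $U_d$, generated in time $\operatorname{poly}(d)$, together with classes $\mathcal D_d$ of data states. A method *solves* the task if, for every $\varepsilon$ and every $\rho\in\mathcal D_d$, it returns $\theta$ with $\mathcal L_\rho(\theta)\le\min\mathcal L_\rho+\varepsilon$ with probability at least $1-\varepsilon$.

**Theorem 2.** *For every task, the following are equivalent.*

1. *It is solved by an SQ algorithm of size $\operatorname{poly}(d,1/\varepsilon)$.*
2. *It is solved by running (2) on an $\varepsilon$-extension, with $\hat F$ an average of copies of $\bar{\mathbf Z}$, using $\operatorname{poly}(d,1/\varepsilon)$ samples. The extension, initial point and hyperparameters are chosen in randomized polynomial time without access to the data.*

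SQ lower bounds therefore apply to QNGD on every extension. An example is the exponential lower bound for learning stabilizer states [9].

**Consequences.** In the following corollaries, the learning rate and metric accuracy are as in Theorem 1.

**Corollary 1 (Any destination).** *Let $\theta^\circ$ be any parameter vector given by polynomially many bits. On some $\varepsilon$-extension of polynomial size, each iterate with $t\ge T$ is within $\varepsilon$ of $\theta^\circ$ with probability at least $1-\varepsilon$.*

The point $\theta^\circ$ may lie across a barrier from the initial point. It may also be a maximizer of the loss, or a point with a large gradient.

**Corollary 2 (The learner need not be known).** *Fix an efficient enumeration $\mathcal A_1,\mathcal A_2,\dots$ of SQ programs that take $U$ and $\varepsilon$ as input. From $U,s,\varepsilon$ and the optimizer's settings alone, one can sample an $\varepsilon$-extension of polynomial size with the following property. For any $\rho$, suppose that some $\mathcal A_i$ with $i\le s$ has size $s$ and guarantees loss at most $b$ with probability $1-\gamma_0$. Then QNGD attains loss at most $b+3\varepsilon$ with probability at least $1-\gamma_0-\varepsilon$, in polynomially many iterations.*

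Call an optimizer *loss-based* if it accesses the data only through loss bits at parameter values of its choice. This covers gradient-free methods and parameter-shift methods of every order.

**Corollary 3 (Exponential separation).** *Let $U=\bigotimes_{k=1}^dR_Y(\theta_k)$ act on $\bigotimes_kR_Y(-\alpha_k)|0\rangle$, with $\ell=0$ exactly when all output bits are $0$. On a suitable extension, QNGD reaches $\mathcal L\le\varepsilon$ with probability at least $1-\varepsilon$ for every $\alpha$, using $\operatorname{poly}(d,1/\varepsilon)$ samples. On every extension, a loss-based optimizer using $R$ samples has $\mathbb E[1-\mathcal L]\le(R+1)2^{-d}$ for uniformly random $\alpha$.*

## III. Discussion

On a task that is learnable from statistical queries, no property of the landscape that survives (1) can by itself rule out efficient training by QNGD. Corollary 1 gives a warning in the other direction. An unbiased gradient, an exact metric and a benign landscape do not guarantee descent unless the learning rate is also tied to the number of parameters or the conditioning of the metric.

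Theorem 1 is not a practical training recipe. The learner is compiled into the fixed gates, and the polynomials have high degree. The extension depends on $\eta$ and $M$, its metric is nearly singular by design, and the gates are assumed noiseless. Our proof does not cover constant damping, or the original 2-QNSCD, which inverts each sparse estimate separately. We leave the power of these two variants open.

## IV. Methods

We now construct the extension. Put $\delta=\varepsilon/2$, and assume without loss of generality that $\mathcal A$ makes exactly $s$ queries.

**Rounding the answers.** The circuit will read stored answers with noise, but all readings must lead to the same output. We ensure this by random rounding, as in [10].

Sample and fix the coins of $\mathcal A$. Put $B=\lceil2s/\varepsilon\rceil$ and $\Delta=1/(4sB)$. Draw independent uniform offsets $o_j\in\{i/(sB):0\le i<B\}$. Let $\operatorname{round}_j$ map a real number to a nearest point of $o_j+\mathbb Z/s$. These are the only random choices in the construction.

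For a given $\rho$, define the *ideal run* recursively. Let $q_j$ be the mean of the query asked after the answers $a_1,\dots,a_{j-1}$, and put $a_j=\operatorname{round}_j(q_j)$. Let $\theta^*$ be the output.

These answers form a valid oracle. Moreover, $q_j$ is independent of $o_j$, and at most one value of $o_j$ puts a discontinuity of $\operatorname{round}_j$ within $\Delta$ of $q_j$. Hence, with probability at least $1-\gamma_0-\varepsilon/2$,
$$\theta^*\in\Theta\quad\text{and}\quad\operatorname{round}_j\equiv a_j\text{ on }[q_j-\Delta,q_j+\Delta]\text{ for every }j. \tag{3}$$

**The base circuit.** The base circuit has three kinds of registers. They do not interact, and their gates are applied in the order listed. We treat the preparation of ancillas as part of the input state.

1. *Memory.* There are $s$ banks of $N$ qubits. Qubit $i$ starts with Bloch vector $(0,1,1)/\sqrt2$ and undergoes $R_Y(\mu_i)$. Afterwards $\langle Y_i\rangle=1/\sqrt2$ and $\langle Z_i\rangle=\cos\mu_i/\sqrt2$.
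2. *Twins.* For each $k\le c$, a qubit is put in the state $R_Y(\omega_k)|0\rangle$. Its Pauli operators are $X'_k,Y'_k,Z'_k$.
3. *Main register.* This holds the data, the ancillas of $U$, workspace for queries, $c$ monitor qubits, and a mode qubit $\sqrt{1-\delta}\,|0\rangle+\sqrt\delta\,|1\rangle$. In mode $0$ the circuit applies $U(\theta)$. In mode $1$ it only applies $R_Y(\theta_k)$ to monitor $k$, for each $k$.

Each $\theta_k$ still occurs once. Its rotation acts on monitor $k$, and in mode $0$ it is conjugated by a swap and a basis change. The base circuit has $p=sN+2c$ parameters $x=(\theta,\omega,\mu)$. Let $A(x)$ be the covariance matrix of its generators $G_1,\dots,G_p$.

**Observables that encode the motion.** Given the $Z$-values $z$ of the memory, decode
$$\hat a_j(z)=\operatorname{round}_j\Big(\frac{2\sqrt2}{N}\sum_{i\in\text{bank }j}z_i\Big).$$
Let $\hat\theta(z)$ be the output of $\mathcal A$ on these answers. Define three Hermitian involutions, each controlled by $z$:

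- $O_j$ is the output observable of the query asked after $\hat a_1,\dots,\hat a_{j-1}$. It acts on the data, the workspace and the banks before $j$.
- $\mathsf C_k=\cos\hat\theta_k\,Z+\sin\hat\theta_k\,X$ acts on monitor $k$.
- $\mathsf S_k=\cos\hat\theta_k\,X-\sin\hat\theta_k\,Z$ acts on monitor $k$.

Let $\Pi$ project onto mode $1$. For each memory qubit $i$ in bank $j$, and each $k\le c$, put
$$\begin{aligned}
Q_i&=Z_i+(2\delta)^{-1}\big(Y_i-1/\sqrt2\big)\,\Pi O_j,\\
Q_{k,1}&=G_kX'_k+\delta^{-1}Y'_k\,\Pi\,\mathsf S_k,\\
Q_{k,2}&=G_k(I-Z'_k)+\delta^{-1}Y'_k\,\Pi\,(I-\mathsf C_k).
\end{aligned} \tag{4}$$
Here $G_k$ is the generator of $\theta_k$. All other operators are taken at the end of the base circuit, in the Heisenberg picture. Enumerate these $p$ observables as $Q_r$.

**Lemma 1.** *We have $A\succeq\delta I$ and $\operatorname{Cov}(G_i,Q_r)=(AV)_{ir}$, where the nonzero parts of the rows of $V=V(x)$ are:*

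| Row | Columns | Entries |
|---|---|---|
| $\mu_i$ in bank $j$ | $Q_i$ | $\bar q_j/2-\cos\mu_i$ |
| $\theta_k$ | $Q_{k,1},Q_{k,2}$ | $u(\omega_k)$ |
| $\omega_k$ | $Q_{k,1},Q_{k,2}$ | $\mathbb E_z\,u(\theta_k-\hat\theta_k(z))$ |

*Here $u(y)=(\sin y,\,1-\cos y)$, the expectation is over a $Z$-measurement of the memory, and $\bar q_j$ is the mean of the $j$th decoded query, averaged over $z$.*

**Recording the observables.** A *tap* is a Hermitian involution at a fixed position of the base circuit, implemented by polynomially many fixed gates. We identify it with its Heisenberg image. The controlled operators above are taps, since $\mathcal A$ can be run reversibly and uncomputed. The products $G_kX'_k$ and $G_kZ'_k$ are taps at the position of rotation $\theta_k$. Expanding $\Pi=(I-Z_{\rm mode})/2$ gives
$$Q_r=\sum_aw_{ra}P_{ra},\qquad w_{ra}\ge0,\qquad\sum_aw_{ra}\le3/\delta,$$
with $O(1)$ taps $P_{ra}$ for each $r$.

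To *record* a tap $P$ with spectral projectors $P_\pm$, apply $\mathsf R=P_+\otimes I+P_-\otimes X$ at its position, using a pointer qubit in $|0\rangle$. This gate is a controlled-$P$ between two Hadamards. The next lemma is a coherent form of [5, Lemma 2].

**Lemma 2.** *Suppose one tap $P$ is recorded. Let $\tilde G_i$ be the new generators and $Z$ the final pointer observable. Then $\langle Z\rangle=\langle P\rangle$ and $\operatorname{Re}\langle\tilde G_iZ\rangle=\operatorname{Re}\langle G_iP\rangle$ for every $i$.*

**The extension.** Fix a small $\kappa>0$ and an odd integer $m\ge3$. The circuit $U'$ adds the following to the base circuit.

1. *Selector.* Prepare $\sqrt{1-K}\,|0\rangle+\sum_{r,a}\sqrt{\kappa w_{ra}}\,|r,a\rangle$, where $K=\kappa\sum w_{ra}\le3\kappa p/\delta$.
2. *Pointers.* There are $p$ pointers, with observables $\mathsf Z_r$. In branch $(r,a)$, pointer $r$ records $P_{ra}$. In every branch, the unused pointers are put in $|+\rangle$.
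3. *Fan-out.* Controlled on $\mathsf Z_r$, prepare $m$ fresh qubits in the uniform superposition of strings with $\sum_jZ_{rj}=\mathsf Z_r$. These are Dicke states, which have exact circuits of size $O(m^2)$ [11]. Apply $R_Z(\varphi_{rj})$ to each of these qubits.
4. *Readout.* If the selector and the mode are both $0$, output the loss bit of $U$. Otherwise output a fair coin.

The circuit has $n=p(m+1)$ parameters $(x,\varphi)$. The fan-out lets the shot noise of $m$ parameters add up along a single direction of the metric.

**Lemma 3 (One iteration).** *Let $0<\nu<1$, $\kappa=c_0\nu\delta^5/p^4$ and $\zeta\le\delta/(128nm^2)$. Then $U'$ is an $\varepsilon$-extension. Whenever $\|\hat F-F\|\le\zeta$, the update (2) has the form*
$$x_{t+1}=x_t+h\,\tilde V(x_t)\,\xi_t+e_t,\qquad h=4\eta\kappa\sqrt{m\chi/M}, \tag{5}$$
*with $\|\tilde V-V\|\le\nu$. Conditionally on the past, $\mathbb E|e_t|\le9\eta p/\delta$, and for every $w\in\mathbb R^p$,*
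$$\mathbb E\,\xi_t=0,\qquad\tfrac\delta2|w|^2\le\mathbb E(w\cdot\xi_t)^2\le|w|^2,\qquad\mathbb E|w\cdot\xi_t|^3\le3\sqrt p\,|w|^3. \tag{6}$$

**Freezing.** A walk with negligible drift settles near a point where its step size vanishes. We need a version that tolerates errors. Put $t_h=\lceil h^{-2}\rceil$. For $r,\gamma\in(0,1)$, define
$$J(r,\gamma)=\Big\lceil\frac{C_1}{\delta\gamma^3r^2}\Big\rceil,\qquad\nu(r,\gamma,H)=\frac{\gamma r}{64H}.$$

**Lemma 4.** *Let $\mathcal Z\subset\mathbb R$ be nonempty, closed and $2\pi$-periodic. Let $\sigma:\mathbb R\to[0,2]$ satisfy*
$$\tfrac14\operatorname{dist}(y,\mathcal Z)\le\sigma(y)\le\operatorname{dist}(y,\mathcal Z).$$
*Let $J=J(r,\gamma)$, let $H\ge J$ be an integer, let $\nu=\nu(r,\gamma,H)$, and let $h\le c_1\delta\nu^4/\sqrt p$. Suppose*
$$y_{t+1}=y_t+h\,w_t\cdot\xi_t+e_t,$$
*where $w_t$ is determined by the past, and where (6) and $\mathbb E|e_t|\le h^3$ hold conditionally on the past. Suppose also that $\big||w_t|-\sigma(y_t)\big|\le\nu$ for all $t$ before a stopping time $\tau$. Then, for any $y_0$, with probability at least $1-\gamma$,*
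$$\operatorname{dist}(y_t,\mathcal Z)\le r\qquad\text{whenever }Jt_h\le t\le\min(Ht_h,\tau).$$

The proof of Theorem 1 applies this lemma in three stages. First the banks freeze, one after another, at values that encode $q_1,\dots,q_s$. Then each $\omega_k$ locks onto $\theta_k-\theta_k^*$. Finally each $\theta_k$ freezes at $\theta_k^*$.

---

# Supplementary Material

## 1. Background and Related Work

The convergence theorem for 2-QNSCD in [5] assumes a regularized gradient-domination inequality at every parameter value. That inequality forces every stationary point to be a global minimizer. A PQC loss is periodic and attains its maximum, so it satisfies the assumption globally only if it is constant. Theorem 1 instead places its conditions on the circuit and the optimizer.

Lower bounds for loss-based optimization appear in [3, 9, 12]. The lower bound in Corollary 3 is an argument of that kind, applied to the global-cost example of [2]. The work [6] proves that finite-shot gradient descent on a plateau is indistinguishable from a random walk, and anticipates a similar conclusion for QNGD. Corollary 3 shows that flatness of the loss does not suffice for that conclusion. It does not contradict the theorems of [6], which concern measurements whose outcome probabilities concentrate.

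The closest precedents are the universality theorems for neural networks in [13, 14], and we take from them the idea of compiling a learner into a model and using parameters as memory. Those constructions design the loss function, and information enters through its gradient. Here the loss function is prescribed, and its gradient is only an error term. The work [15] represents loss-decreasing learning rules as natural gradient descent for abstractly chosen metrics. Our metric must be the E-QFIM of an efficient circuit, and our dynamics need not decrease the loss.

Transport by state-dependent diffusion is classical [16], and attraction to sets where gradient noise vanishes is studied in [17]. Lemma 4 is a quantitative version of this effect. The converse in Theorem 2 follows the standard simulation of few-bit samples by statistical queries [18].

## 2. Proof of Lemma 1

The input state and the base circuit factor over the main register, the individual twins and the individual memory qubits. Hence $A$ is block diagonal, with entry $1$ for each twin and $1/2$ for each memory qubit.

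The generators of the main register commute with $\Pi$. In mode $1$ they are the $Y$ operators of the monitors, which start in $|0\rangle$. For every real vector $v$ and scalar $b$,
$$\Big\langle\Big(\sum_kv_kG_k-b\Big)^2\Big\rangle\ge\delta\,(|v|^2+b^2).$$
Minimizing over $b$ shows that the main block is at least $\delta I$. Since $\delta<1/2$, we get $A\succeq\delta I$.

Consider $Q_i$. Its first term has covariance $-\frac12\cos\mu_i$ with $Y_i$, and zero covariance with every other generator. In its second term, $\Pi O_j$ does not act on qubit $i$, and $\langle Y_i-1/\sqrt2\rangle=0$. So this term also has zero covariance with every generator except $Y_i$. Its covariance with $Y_i$ is
$$\frac12\cdot\frac{\langle\Pi O_j\rangle}{2\delta}=\frac12\cdot\frac{\bar q_j}{2},$$
because mode $1$ leaves the data untouched. Dividing by $A_{ii}=1/2$ gives the stated column of $V$.

Next let $D$ be $X'_k$ or $I-Z'_k$. For a generator $G_l$ of the main register, factorization gives
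$$\operatorname{Cov}(G_l,G_kD)=A_{lk}\langle D\rangle .$$
Also $\operatorname{Cov}(Y'_k,G_kD)=\langle G_k\rangle\operatorname{Cov}(Y'_k,D)=0$. The remaining generators act on independent registers. The two values of $\langle D\rangle$ form $u(\omega_k)$, which gives the row of $\theta_k$.

Finally let $E$ be $\Pi\mathsf S_k$ or $\Pi(I-\mathsf C_k)$. It does not act on twin $k$, and $\langle Y'_k\rangle=0$. So $Y'_kE$ has covariance $\langle E\rangle$ with $Y'_k$ and zero covariance with every other generator. In mode $1$, monitor $k$ has $\langle X\rangle=\sin\theta_k$ and $\langle Z\rangle=\cos\theta_k$. The two values of $\langle E\rangle/\delta$ therefore form $\mathbb E_z\,u(\theta_k-\hat\theta_k)$. ∎

## 3. Proof of Lemma 2

In the Heisenberg picture, the final pointer observable is $P\otimes Z$. Its mean is $\langle P\rangle$. If rotation $i$ precedes the recording, then $\tilde G_i=G_i$ and the second claim follows.

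Otherwise $\tilde G_i=\mathsf RG_i\mathsf R$, with $\mathsf R$ formed from the Heisenberg image of $P$. Taking the expectation over the pointer alone gives
$$\langle0|\,\mathsf RG_i\mathsf R\,(P\otimes Z)\,|0\rangle=P_+G_iP_+-P_-G_iP_-=\tfrac12(G_iP+PG_i).\qquad∎$$

## 4. Proof of Lemma 3

*The loss.* In selector branch $0$, nothing is recorded. So (1) holds with $\delta'=1-(1-\delta)(1-K)$. For small $c_0$ we have $K\le\delta$, and hence $\delta\le\delta'\le\varepsilon$. In particular, $\delta/2\le\mathcal L'\le1$.

*Covariances before the fan-out.* Let $\Sigma$ be the $2p\times2p$ covariance matrix of the generators $\tilde G_i$ of $x$ in $U'$ and the pointers $\mathsf Z_r$. These operators are block diagonal in the selector, so their first and second moments are averages over branches.

An unused pointer is an independent fair sign, and each branch uses at most one pointer. Lemma 2 therefore gives
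$$\langle\mathsf Z_r\rangle=\kappa\langle Q_r\rangle,\qquad\operatorname{Re}\langle\tilde G_i\mathsf Z_r\rangle=\kappa\operatorname{Re}\langle G_iQ_r\rangle,\qquad\langle\mathsf Z_r\mathsf Z_{r'}\rangle=\mathbb 1_{r=r'} .$$
The first and second moments of the $\tilde G_i$ differ from those of the $G_i$ by at most $2K$. Using Lemma 1 and $\|Q_r\|\le3/\delta$, we obtain the entrywise bounds
$$|\Sigma_{11}-A|\le6K,\qquad|\Sigma_{12}/\kappa-AV|\le6K/\delta,\qquad|\Sigma_{22}-I|\le9\kappa^2/\delta^2 .$$
The entries of $\Sigma_{12}/\kappa$ are also at most $6/\delta$ in absolute value.

Thus $\Sigma=\Sigma_0+\kappa E$, where $\Sigma_0=\operatorname{diag}(A,I)\succeq\delta I$ and $\|E\|=O(p^2/\delta)$. For small $c_0$, it follows that $\Sigma\succeq\frac\delta2I$ and
$$\Sigma^{-1}=\Sigma_0^{-1}-\kappa\,\Sigma_0^{-1}E\,\Sigma_0^{-1}+O(\kappa^2p^4/\delta^5)$$
in spectral norm. Define $\tilde V=-(\Sigma^{-1})_{12}/\kappa$. Then
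$$\tilde V=A^{-1}\Sigma_{12}/\kappa+O(\kappa p^4/\delta^5)=V+O(\kappa p^4/\delta^5).$$
Hence $\|\tilde V-V\|\le\nu$ for small $c_0$.

*The full metric.* Given the pointers, $Z_{rj}$ has mean $\mathsf Z_r/m$, and different groups are independent. Since $(\sum_jZ_{rj})^2=1$, we have $\langle Z_{rj}Z_{rl}\rangle=-1/m$ for $j\ne l$.

Write a parameter direction $v$ as $a$ on the coordinates $x$, and as $f_r\mathbf 1+b_r$ on the $r$th group, with $b_r\perp\mathbf 1$. The observable $\sum_jb_{rj}Z_{rj}$ has conditional mean zero and second moment $(1+1/m)|b_r|^2$. Therefore
$$4\,v^{\mathsf T}Fv=(a,f)^{\mathsf T}\Sigma\,(a,f)+\Big(1+\frac1m\Big)\sum_r|b_r|^2 . \tag{7}$$
Since $|v|^2=|a|^2+m|f|^2+\sum_r|b_r|^2$, this gives $F\succeq\frac{\delta}{8m}I$.

*The update.* Let $g_x$ be the $x$-part of $g$, and let $\bar g_r=\sum_jg_{rj}$. The vector $F^{-1}g$ minimizes $\frac12v^{\mathsf T}Fv-g\cdot v$. By (7), this minimization separates and gives $(a,f)=4\Sigma^{-1}(g_x,\bar g)$. With the exact metric, the increment of $x$ is therefore
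$$4\eta\kappa\,\tilde V\bar g-4\eta\,(\Sigma^{-1})_{11}\,g_x .$$

Put $\xi=\bar g\sqrt{M/(m\chi)}$, so that the first term is $h\tilde V\xi$. Let $e$ consist of the second term and the effect of replacing $F$ by $\hat F$. Every coordinate of $g$ has $\mathbb E|g_i|\le1$, and $\|\hat F^{-1}-F^{-1}\|\le2\zeta(8m/\delta)^2$. Hence
$$\mathbb E|e|\le\frac{8\eta p}\delta+\frac{128\,\eta\zeta nm^2}{\delta^2}\le\frac{9\eta p}\delta .$$

*The noise.* The loss does not depend on $\varphi$. So the shots for these coordinates are independent symmetric variables in $\{0,\pm1\}$ with second moment $\mathcal L'$. This gives $\mathbb E\xi=0$ and $\mathbb E\xi\xi^{\mathsf T}=\mathcal L'I$.

For the third moment, first take $M=1$, and let $n_r$ be the number of shots in group $r$. Given the chosen coordinates, $w\cdot\xi$ is a sum of independent symmetric terms whose squared bounds add up to
$$Y=\frac\chi m\sum_rn_rw_r^2 .$$
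For both estimators, $\mathbb EY=|w|^2$ and $Y\le2p|w|^2$. Hence $\mathbb E(w\cdot\xi)^4\le3\,\mathbb EY^2\le6p|w|^4$.

For a normalized sum of $M$ independent copies, the fourth moment is at most $(3+6p/M)|w|^4\le9p|w|^4$. The Cauchy–Schwarz inequality now gives the last bound in (6). ∎

## 5. Proof of Lemma 4

Put $r_0=\gamma r/8$, so that $\nu=r_0/(8H)$. Before time $\tau$ we have $|w_t|\le3$. Let $\psi$ be a $C^3$ function with $|\psi'|,|\psi'''|\le D$, and let $\mathbb E_t$ denote conditioning on the past. Taylor's theorem and (6) give, for $t<\tau$,
$$\Big|\mathbb E_t\psi(y_{t+1})-\psi(y_t)-\tfrac12h^2\psi''(y_t)\,\mathbb E_t(w_t\cdot\xi_t)^2\Big|\le CD\sqrt p\,h^3 . \tag{8}$$
The term $e_t$ contributes at most $D\,\mathbb E_t|e_t|$ to this error.

*Reaching the zero set.* Fix $z_0\in\mathcal Z$. Choose a $2\pi$-periodic $\psi$ such that, on each period, $1-\psi''$ is a smooth nonnegative bump of mass $2\pi$ supported within $r_0$ of $z_0+2\pi\mathbb Z$. We can arrange $|\psi|,|\psi'|\le C$ and $|\psi'''|\le C/r_0^2$.

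Let $\tau_0$ be the smaller of $\tau$ and the first time at which $\operatorname{dist}(y_t,\mathcal Z)\le r_0$. For $t<\tau_0$, we have $\psi''(y_t)=1$ and $|w_t|\ge r_0/4-\nu\ge r_0/8$. By (8), the expected increment of $\psi$ is at least
$$\frac{h^2\delta r_0^2}{256}-\frac{C\sqrt p\,h^3}{r_0^2}\ge\frac{h^2\delta r_0^2}{512}$$
for small $c_1$. Since $\psi$ is bounded, optional stopping gives $\mathbb E\tau_0\le C/(h^2\delta r_0^2)$. For large $C_1$, Markov's inequality yields $\Pr[\tau_0\ge Jt_h]\le\gamma/2$.

*Staying near it.* Suppose $\tau_0<Jt_h$. If $\tau_0=\tau$, the time range in the conclusion is empty. Otherwise choose $z\in\mathcal Z$ within $r_0$ of $y_{\tau_0}$, and now take
$$\psi(y)=\sqrt{(y-z)^2+\nu^2}.$$
Then $|\psi'|\le1$, $\psi''=\nu^2/\psi^3$ and $|\psi'''|\le3/\nu^2$. For $t<\tau$,
$$|w_t|^2\le(|y_t-z|+\nu)^2\le2\psi(y_t)^2 .$$
By (8), the expected increment of $\psi$ is at most $h^2\nu+C\sqrt p\,h^3/\nu^2\le2h^2\nu$.

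Stop at the first time that $|y_t-z|>r$, or at $\min(Ht_h,\tau)$ if that comes earlier. Since $h^2t_h\le2$, the expected value of $\psi$ at this time is at most $r_0+\nu+4H\nu\le2r_0$. The probability of stopping with $|y_t-z|>r$ is therefore at most $2r_0/r=\gamma/4$. The two failure probabilities add up to less than $\gamma$. ∎

## 6. Proof of Theorem 1

*Choice of parameters.* Put $\gamma=\varepsilon/(4p)$. Write $J_i=J(r_i,\gamma)$ and $\nu_i=\nu(r_i,\gamma,H_i)$, and choose the three stages in reverse order:
$$\begin{aligned}
r_3&=\varepsilon,& H_3&=J_3,\\
r_2&=\nu_3/2,& H_2&=J_2+H_3,\\
r_1&=\Delta/4,& H_1&=sJ_1+H_2 .
\end{aligned}$$
Let $\nu=\frac14\min(\nu_1,\nu_2,\nu_3)$. Then $1/\nu$ is bounded by a fixed polynomial in $s$, $N$ and $1/\varepsilon$. We can therefore choose $N=\operatorname{poly}(s,1/\varepsilon)$ such that
$$2s\exp(-N\Delta^2/64)\le\nu . \tag{9}$$

Take $\kappa$ as in Lemma 3. Choose $\eta_0=1/\operatorname{poly}(s,1/\varepsilon)$ so that every $\eta\le\eta_0$ satisfies
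$$2\eta^{1/4}\le\frac{c_1\delta\nu^4}{\sqrt p},\qquad\frac{18\eta p}\delta\le\eta^{3/4},\qquad4\eta\kappa\sqrt{6p}<\eta^{1/4}. \tag{10}$$

Let $m\ge3$ be the least odd integer for which $h\ge\eta^{1/4}$. The last inequality in (10) gives $m\ge5$. Increasing $m$ by two multiplies $h$ by at most two, so $h\le2\eta^{1/4}$. The first inequality in (10) then gives the bound on $h$ required by Lemma 4. The second gives $\mathbb E|e_t|\le h^3/2$, which suffices for any coordinate of $x$ and for any difference of two coordinates.

Finally put
$$T=H_1t_h,\qquad\zeta=\min\Big\{\frac{\delta}{128nm^2},\ \frac{\varepsilon}{4T}\Big\}.$$
All these quantities are polynomially bounded as claimed, and none depends on $\rho$.

*Reductions.* The argument below holds for every initial point. So it suffices to treat $t=T$, since for later $t$ we can condition on the history up to time $t-T$. Fix $\rho$, and fix coins and offsets satisfying (3). Whenever $\|\hat F-F\|>\zeta$, replace $\hat F$ by $F$. This changes the first $T$ iterations with probability at most $T\zeta\le\varepsilon/4$, and (5) now holds at every iteration.

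*Stage 1: the memory.* Put
$$\mathcal Z_j=\{\mu:\cos\mu=q_j/2\},\qquad\sigma_j(\mu)=|\cos\mu-q_j/2| .$$
The zero $\mu^*\in[0,\pi]$ lies in $[\pi/3,2\pi/3]$. For $\mu\in[0,\pi]$,
$$\sigma_j(\mu)=2\sin\frac{\mu+\mu^*}2\,\Big|\sin\frac{\mu-\mu^*}2\Big|\ge\frac{|\mu-\mu^*|}\pi .$$
Since $\sigma_j$ is even, periodic and $1$-Lipschitz, it satisfies the hypothesis of Lemma 4.

Call bank $j$ *correct* if all its angles are within $r_1$ of $\mathcal Z_j$. For a correct bank, the argument of $\operatorname{round}_j$ in the decoder has mean within $2r_1=\Delta/2$ of $q_j$. It is an average of $N$ independent variables in $[-2\sqrt2,2\sqrt2]$. Hoeffding's inequality and (3) give
$$\Pr_z[\hat a_j\ne a_j]\le2\exp(-N\Delta^2/64). \tag{11}$$

Suppose all banks before $j$ are correct. Then (9) and (11) imply $|\bar q_j-q_j|\le2\nu$. By Lemmas 1 and 3, the row of $\tilde V$ for an angle $\mu_i$ in bank $j$ has norm within $2\nu\le\nu_1$ of $\sigma_j(\mu_i)$.

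Apply Lemma 4 to each such angle, with parameters $(r_1,\gamma,H_1)$, starting at time $(j-1)J_1t_h$. Take $\tau$ to be the first time from then on at which an earlier bank is incorrect. If none of these applications fails, induction on $j$ shows that bank $j$ is correct throughout $[jJ_1t_h,T]$.

*Stage 2: the twins.* While all banks are correct, (9) and (11) give $\hat\theta(z)=\theta^*$ with probability at least $1-\nu$. The values of $u$ lie on a circle of radius one. So the row of $V$ for $\omega_k$ is within $2\nu$ of $u(\theta_k-\theta_k^*)$.

Consider $y=\theta_k-\theta_k^*-\omega_k$. Its noise vector $w$ is the difference of the rows of $\tilde V$ for $\theta_k$ and $\omega_k$. The corresponding rows of $V$ are supported on the same two columns, and
$$|u(\omega_k)-u(\omega_k+y)|=2|\sin(y/2)| .$$
Hence $|w|$ is within $4\nu\le\nu_2$ of $\sigma(y)=2|\sin(y/2)|$. This function satisfies the hypothesis of Lemma 4 with $\mathcal Z=2\pi\mathbb Z$.

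Apply the lemma with $(r_2,\gamma,H_2)$ from time $sJ_1t_h$, stopping when some bank is incorrect. If no application has failed, then
$$\operatorname{dist}(\theta_k-\theta_k^*-\omega_k,\,2\pi\mathbb Z)\le r_2 \tag{12}$$
for every $k$, throughout $[(sJ_1+J_2)t_h,\,T]$.

*Stage 3: the original angles.* Now consider $y=\theta_k-\theta_k^*$. Its row of $\tilde V$ has norm within $\nu$ of $|u(\omega_k)|=\sigma(\omega_k)$. The function $\sigma$ is periodic and $1$-Lipschitz. So while (12) holds, this norm is within $\nu+r_2\le\nu_3$ of $\sigma(y)$.

Apply Lemma 4 with $(r_3,\gamma,H_3)$ from time $(sJ_1+J_2)t_h$, stopping when (12) is violated. If no application has failed, every $\theta_k$ is within $\varepsilon$ of $\theta_k^*$ at time $T$.

*Failure probability.* We applied Lemma 4 to $sN+2c=p$ processes, for a total failure probability of at most $p\gamma=\varepsilon/4$. Adding $\varepsilon/4$ for the metric estimates and $\gamma_0+\varepsilon/2$ for (3) gives $\gamma_0+\varepsilon$. ∎

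## 7. Proof of Theorem 2

Assume statement 1. Run the SQ algorithm with accuracy $\varepsilon/2$, and apply Theorem 1 with $\varepsilon/(2c)$ in place of $\varepsilon$, with $\eta=\eta_0$ and $M=1$. Since $|\partial_k\mathcal L|\le1/2$, the error in the angles increases the loss by at most $\varepsilon/4$. Each $\zeta$-accurate metric estimate uses polynomially many samples. This proves statement 2.

Assume statement 2, and let $R$ bound the number of samples used. Each sample is consumed by a known circuit of polynomial size and yields at most two bits. A gradient shot yields one bit, and a sequential metric measurement yields two.

After deferring intermediate measurements, an SQ algorithm can estimate each of the at most four outcome probabilities to within $\varepsilon/(CR)$. This tolerance includes the error from compiling into the fixed gate set. The algorithm clips and normalizes the estimates, samples an outcome from them, and continues the classical part of (2) in rational arithmetic.

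For large $C$ and any valid oracle, each simulated outcome is within total variation distance $\varepsilon/R$ of the true one. Coupling the two runs sample by sample shows that their outputs agree except with probability $\varepsilon$. Rescaling $\varepsilon$ proves statement 1. ∎

## 8. Proofs of the Corollaries

*Corollary 1.* Apply Theorem 1 to the algorithm that outputs $\theta^\circ$. ∎

*Corollary 2.* Let $\mathcal A$ run each of $\mathcal A_1,\dots,\mathcal A_s$ for $s$ steps. It then estimates the loss of each output to within $\varepsilon$ by a further query, and returns the output with the smallest estimate. This algorithm has size $\operatorname{poly}(s,1/\varepsilon)$. Its loss is at most $b+2\varepsilon$ with probability at least $1-\gamma_0$. Apply Theorem 1 with accuracy $\varepsilon/c$. ∎

*Corollary 3.* Here
$$1-\mathcal L=\prod_k\cos^2\frac{\theta_k-\alpha_k}2 .$$
Querying $X$ and $Z$ on each data qubit determines $\alpha$ to any inverse-polynomial accuracy. Theorem 2 then gives the upper bound.

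For the lower bound, (1) shows that a loss bit of any extension can be simulated from at most one loss bit of $U$. So it suffices to consider $U$. Fix the optimizer's randomness, and follow the branch on which every loss bit equals $1$. The $R$ query points and the output on this branch do not depend on $\alpha$. At each fixed point, $\mathbb E_\alpha[1-\mathcal L]=2^{-d}$. The run therefore leaves this branch with probability at most $R2^{-d}$, and the output on the branch contributes at most $2^{-d}$ to $\mathbb E[1-\mathcal L]$. ∎
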